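# Nearly tight bounds for estimating the number of extreme points of a bisubmodular polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsui, Naitoh and Zhan list the set $V$ of extreme points of a bisubmodular polyhedron in $\mathbb R^n$ in $O(n^4|V|)$ time from a value oracle. We ask how much a randomized algorithm can save if it only has to estimate $|V|$. For fixed $\kappa>1$ and $n^{\omega(1)}\le v\le 3^n$, distinguishing $|V|\le v$ from $|V|\ge v^\kappa$ needs $v^{1-o(1)}$ oracle calls, so enumeration has the optimal exponent. The same bound holds for drawing one nearly uniform extreme point when $|V|\le v$. Cruder estimates are cheaper, and we determine their exponent. Let $v=2^{n^\alpha}$ and $\kappa=n^\delta$, where $\alpha,\delta>0$ are fixed and $\alpha+\delta<1$. Then the optimal number of calls and the optimal running time are both $v^{1-\delta/(1-\alpha)+o(1)}$.

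*Keywords:* bisubmodular functions, extreme points, oracle lower bounds, approximate counting, reverse search

## 1. Introduction

**Motivation.** A bisubmodular polyhedron in $\mathbb R^n$ may have a single extreme point or as many as $2^nn!$. Matsui, Naitoh and Zhan [12] list its set $V$ of extreme points, or vertices, in $O(n^4|V|)$ time, given an oracle for the defining function. For listing, the factor $|V|$ is forced by the length of the output. That argument says nothing if we only want the order of magnitude of $|V|$, or one random vertex. We study how far the dependence on $|V|$ can be improved for these tasks.

**Related work.** Three lines of work are relevant.

- The algorithm of [12] extends Zhan's algorithm for base polyhedra [15] and uses the reverse search of Avis and Fukuda [3]. Avis and Devroye [2] estimate the number of vertices of a polyhedron without bias by probing a reverse search tree at random.
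- The vertices of a matroid base polytope can be approximately counted and sampled in randomized polynomial time, by Anari, Liu, Oveis Gharan and Vinzant [1]. Barvinok and Samorodnitsky [5] obtain rough estimates of the size of a set of $0/1$ vectors from Hamming distances. We also use Hamming distance as a proxy for size.
- Oracle lower bounds obtained by hiding a set in a uniform matroid are classical; see Jensen and Korte [11]. Azar, Broder and Frieze [4] proved a lower bound for *deterministic* approximation of the number of bases. By [1], matroids cannot give a superpolynomial bound for randomized approximation.

For $\kappa>1$, the problem $\mathrm{Gap}(v,\kappa)$ is to answer "small" if $|V|\le v$ and "large" if $|V|\ge v^\kappa$, in each case with probability at least $2/3$. It is the decision form of approximating $\log|V|$ with ratio $\kappa$. Enumeration solves it in $O(n^4v)$ time. We know of no earlier randomized lower bound for it, and of no earlier algorithm with a smaller exponent of $v$ for general bisubmodular polyhedra.

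**The main contribution.** We prove the following in the value oracle model.

1. For fixed $\kappa>1$ and $n^{\omega(1)}\le v\le3^n$, the problem $\mathrm{Gap}(v,\kappa)$ needs $v^{1-o(1)}$ calls. So does nearly uniform sampling from polyhedra with at most $v$ vertices (Theorem 3.2).
2. For $v=2^{n^\alpha}$ and $\kappa=n^\delta$, with fixed $\alpha,\delta>0$ and $\alpha+\delta<1$, the complexity of $\mathrm{Gap}(v,\kappa)$ is
$$v^{\,1-\frac{\delta}{1-\alpha}+o(1)},$$
both in calls and in time (Corollary 3.7). Theorem 3.6 gives non-asymptotic bounds.
3. If all vertices lie in $\{0,\dots,K\}^n$, then $O(n)$ calls suffice for $\kappa>24K\log_2(2n+1)$. Yet already for base polyhedra with $K=2$, estimating $|V|$ within a factor $2^{cn}$ needs $2^{\Omega(n)}$ calls, for some constant $c>0$ (Theorem 3.8).

**Possible applications.** The lower bounds apply to every method that accesses the function through its values, including random probing of the search tree and random walks on the vertices. They also show that the theorem of [1] does not extend from matroids to the vertices of 2-polymatroid base polytopes. Our algorithm can serve as a test before an enumeration: it detects a very large output for much less than the cost of listing $v$ vertices.

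**Outline.** Section 2 fixes the notation and the model. Section 3 gives the hard examples, the algorithm and the resulting bounds. Section 4 lists what remains open. The main structural lemma is proved in the Appendix.

## 2. Definitions and preliminaries

### 2.1. Bisubmodular polyhedra and greedy vectors

Let $N=\{1,\dots,n\}$ with $n\ge2$. Logarithms are to base 2, and we put
$$\lambda=\log(2n+1).$$

A *signed element* is one of the $2n$ vectors $\pm\chi_i$, where $\chi_i$ is the $i$th unit vector. A *signed set* is a set of signed elements containing no pair $a,-a$. We identify it with the sum of its elements, a vector in $\{0,\pm1\}^N$. The family of signed sets is denoted by $3^N$, and a signed set of size $n$ is an *orthant*. We write $x(Z)=\langle x,Z\rangle$ for $x\in\mathbb R^N$.

Let $Z\sqcap Z'=Z\cap Z'$, and let $Z\sqcup Z'$ be $Z\cup Z'$ with all pairs $a,-a$ removed. We call $Z$ and $Z'$ *compatible* if their union has no such pair. A function $f:3^N\to\mathbb R$ with $f(\emptyset)=0$ is *bisubmodular* if
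$$f(Z)+f(Z')\ge f(Z\sqcup Z')+f(Z\sqcap Z')\qquad(Z,Z'\in3^N).\tag{1}$$
Its polyhedron is
$$\mathrm P_*(f)=\{x\in\mathbb R^N: x(Z)\le f(Z)\text{ for all }Z\in3^N\},$$
and $V$ denotes the vertex set.

If neither $a$ nor $-a$ lies in $Z$, the *marginal* of $a$ at $Z$ is $\Delta(a\mid Z)=f(Z+a)-f(Z)$. Whenever the terms are defined,
$$\Delta(a\mid Z)\ge\Delta(a\mid Z')\quad\text{if }Z\subseteq Z',\tag{2}$$
$$\Delta(a\mid Z)\ge-\Delta(-a\mid Z')\quad\text{if $Z$ and $Z'$ are compatible.}\tag{3}$$
Inequality (2) is (1) for $Z+a$ and $Z'$. For (3), put $U=Z\cup Z'$. Applying (1) to $U+a$ and $U+(-a)$ gives $\Delta(a\mid U)+\Delta(-a\mid U)\ge0$, and (2) then gives (3).

An ordering $a_1,\dots,a_n$ of an orthant *generates* the vector $x$ with
$$x(a_t)=\Delta(a_t\mid a_1+\dots+a_{t-1})\qquad(t=1,\dots,n).$$

**Theorem 2.1** (Extreme point theorem; see [6, 8]). *The vertices of $\mathrm P_*(f)$ are exactly the vectors generated by orderings of orthants.*

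In particular, $f(Z)=\max_{x\in V}x(Z)$ for every $Z\in 3^N$.

Base polyhedra are a special case [8]. If $\rho:2^N\to\mathbb R$ is submodular and $\rho(\emptyset)=0$, then
$$f(\chi_X-\chi_Y)=\rho(X)+\rho(N\setminus Y)-\rho(N)\qquad(X\cap Y=\emptyset)\tag{4}$$
is bisubmodular, and $\mathrm P_*(f)$ is the base polyhedron of $\rho$. Its vertices are the vectors of marginals of $\rho$ along orderings of $N$.

### 2.2. Reverse search and the oracle model

An algorithm accesses $f$ through an oracle that returns $f(Z)$ for a given $Z$. An oracle call, an arithmetic operation and a biased coin flip each take unit time. Costs are measured in the worst case.

**Theorem 2.2** ([12, Theorem 3.3 and its proof]). *Reverse search lists $V$ in $O(n^4|V|)$ time. It outputs each vertex on first reaching it, and spends $O(n^4)$ time per vertex reached.*

Stopping the search after more than $v$ outputs therefore decides whether $|V|\le v$ in $O(n^4v)$ time.

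Let $v_j=2^j\binom nj$ be the number of signed sets of size $j$. For $2n\le v\le3^n$, let $r(v)$ be the largest integer $r\le2n/3$ with $v_r\le v$. For $r=r(v)$ we have
$$1\le r\le\log v,\qquad \frac{v}{4n}\le v_r\le v.\tag{5}$$
To see the lower bound on $v_r$, note that $v_{j+1}/v_j=2(n-j)/(j+1)\le2n$. This settles the case $r<\lfloor2n/3\rfloor$. The same formula shows that $v_{\lfloor2n/3\rfloor}$ is at least half the largest of $v_0,\dots,v_n$, and these numbers sum to $3^n$.

## 3. A lower bound and a nearly matching algorithm

### 3.1. Hiding many vertices

Fix integers $1\le r\le h\le n$ and put $M=h!/(r-1)!$. Let
$$f_0(Z)=\min\{|Z|,r\}.$$
For a signed set $H$ of size $h$, define
$$f_H(Z)=\begin{cases}r-2^{\,r-1-|Z|}&\text{if }Z\subseteq H\text{ and }|Z|\ge r,\\ f_0(Z)&\text{otherwise.}\end{cases}$$
Inside $H$ the function approaches $r$ without reaching it. Hence the order in which the elements of $H$ are added remains visible in the generated vertex.

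**Proposition 3.1.** *The functions $f_0$ and $f_H$ are bisubmodular, and the following hold.*

*(a) $\mathrm P_*(f_0)$ has exactly $v_r$ vertices, all integral.*

*(b) $\mathrm P_*(f_H)$ has at most $v_r$ integral vertices, and between $M$ and $9nM$ non-integral ones.*

*(c) Suppose an algorithm makes at most $q$ calls on $f_0$, and $H$ is a uniformly random signed set of size $h$. With the same random choices, its runs on $f_0$ and $f_H$ differ with probability at most $q\binom hr/v_r$.*

(Proof) The formulas define both functions on all subsets of the $2n$ signed elements. It suffices to show that these set functions are nondecreasing and submodular, because (1) then follows from $Z\sqcup Z'\subseteq Z\cup Z'$. For $f_0$ this is clear.

For $f_H$, every marginal at a set of size at most $r-2$ equals 1. If $|Z|\ge r-1$, put $\gamma(Z)=r-f_H(Z)\in[0,1]$. Adding an element to $Z$ either halves $\gamma$ or makes it zero. So every marginal at $Z$ lies in $[\gamma(Z)/2,\gamma(Z)]$, and every marginal at a proper superset of $Z$ is at most $\gamma(Z)/2$. Thus the marginals are nonnegative and nonincreasing.

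(a) By Theorem 2.1, the vertices are the signed sets of size $r$.

(b) An ordering whose first $r$ elements are not all in $H$ generates a signed set of size $r$. Any other ordering starts with exactly $t$ elements of $H$, for some $r\le t\le h$. Their marginals are
$$\underbrace{1,\dots,1}_{r-1},\ \tfrac12,\ \tfrac14,\ \dots,\ 2^{\,r-1-t},$$
so the vertex is not integral. The next element, if there is one, raises the value to $r$, and all later marginals vanish.

Taking $t=h$ gives $M$ different vectors on the coordinates of $H$. For the upper bound, there are $M/(h-t)!$ ways to assign the displayed values to elements of $H$, and at most $2n+1$ choices for the next element or its absence. Summing over $t$ gives at most $3M(2n+1)\le9nM$ vertices.

(c) Fix the random choices of the algorithm. The two runs agree unless some call made on $f_0$ is to a subset of $H$ of size at least $r$. By symmetry, a fixed signed set of size $r$ lies in $H$ with probability $\binom hr/v_r$. A larger one does so with no greater probability. A union bound completes the proof. □

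If $v_r\le v$ and $M\ge v^\kappa$, an algorithm for $\mathrm{Gap}(v,\kappa)$ must answer differently on $f_0$ and $f_H$ with probability at least $1/3$. Its number of calls therefore satisfies
$$q\ \ge\ \frac{v_r}{3\binom hr}.\tag{6}$$
Only the calls made on $f_0$ are counted here. So (6) also applies to algorithms that are allowed more calls on polyhedra with more vertices.

**Theorem 3.2.** *Let $n\to\infty$ and $n^{\omega(1)}\le v\le3^n$. Each of the following tasks needs $v^{1-o(1)}$ oracle calls:*

*(i) solving $\mathrm{Gap}(v,\kappa)$, for any fixed $\kappa>1$;*

*(ii) returning, whenever $|V|\le v$, a vertex whose distribution is within total variation distance $1/4$ of uniform.*

(Proof) (i) Put $L=\log v$ and $r=r(v)$. Let $m$ be the least integer with $(m+1)!\ge v^\kappa$, and put $h=r+m$. Then $M\ge(m+1)!\ge v^\kappa$. We have $m=O(L/\log L)=o(L)$ and $L=O(n)$, so $h\le n$ for large $n$. Since $r\le L$,
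$$\log\binom hr\le m\log\frac{\mathrm e(L+m)}m=o(L).\tag{7}$$
Now use (5), (6) and $n=v^{o(1)}$.

(ii) Take $r=r(v/(28n^2))$, and let $h\ge r$ be least with $M\ge3v_r$. Then $h-r$ is at most the number $m$ of part (i) for $\kappa=2$. So $h\le n$ for large $n$, and (7) holds again.

Minimality gives $M\le3nv_r$. Hence both $\mathrm P_*(f_0)$ and $\mathrm P_*(f_H)$ have at most $28n^2v_r\le v$ vertices. On $f_0$ the algorithm always returns an integral vector. At least $3/4$ of the vertices of $\mathrm P_*(f_H)$ are non-integral, so on $f_H$ it returns a non-integral vector with probability at least $1/2$. Proposition 3.1(c) gives $q\ge v_r/\bigl(2\binom hr\bigr)=v^{1-o(1)}$. □

By Theorem 2.2, enumeration performs both tasks in $v^{1+o(1)}$ time in this range.

### 3.2. Free signed sets

The bound (6) weakens as $\kappa$ grows, because $H$ must grow too and then has many subsets. We show that every polyhedron with many vertices has a similar weakness. We begin with a reordering lemma.

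**Lemma 3.3.** *Let $x$ and $x'$ be vertices generated by orderings of the same orthant $S$, and let $Z\in3^N$. The elements of $Z$ can be ordered as $a_1,\dots,a_j$ so that*
$$\Delta(a_t\mid a_1+\dots+a_{t-1})\ \ge\ \begin{cases}x(a_t)&\text{if }a_t\in S,\\ x'(a_t)&\text{if }-a_t\in S.\end{cases}$$
*In particular, for any vertex $x$ and any $Z$, some ordering of $Z$ gives every $a\in Z$ a marginal of at least $x(a)$.*

(Proof) Let $\sigma$ and $\sigma'$ be the orderings that generate $x$ and $x'$. First list the elements of $Z\cap S$ in the order $\sigma$. Then list the other elements of $Z$ so that their negatives appear in the reverse of the order $\sigma'$.

If $a\in Z\cap S$, its predecessors in the list are among its predecessors in $\sigma$, and (2) applies.

Otherwise, each predecessor of $a$ in the list is an element of $S$ or the negative of an element that follows $-a$ in $\sigma'$. These predecessors form a signed set compatible with the set $U$ of predecessors of $-a$ in $\sigma'$. By (3), the marginal of $a$ is at least $-\Delta(-a\mid U)=x'(a)$.

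The last assertion is the case $x'=x$. □

Fix a vertex $y$. For $x\in V$, let $D(x)$ be the set of signed elements $a$ with $x(a)>y(a)$. It is a signed set, and its size is the Hamming distance between $x$ and $y$. Put
$$d=\max_{x\in V}|D(x)|.$$

**Lemma 3.4.** *For every choice of the vertex $y$,*
$$\frac{\log|V|}{\lambda}\ \le\ d\ \le\ 8\log|V|.$$

(Proof) See the Appendix. □

Call a signed set *free* if it has an ordering $a_1,\dots,a_j$ with
$$\Delta(a_t\mid a_1+\dots+a_{t-1})>y(a_t)\qquad(t=1,\dots,j).$$

**Lemma 3.5.** *A signed set $Z$ is free if and only if $Z\subseteq D(x)$ for some $x\in V$.*

(Proof) If $Z$ is free, extend its ordering to an ordering of an orthant. The generated vertex $x$ satisfies $Z\subseteq D(x)$. The converse follows from the last assertion of Lemma 3.3. □

### 3.3. The algorithm and its complexity

Assume that
$$v\ge2n,\qquad\kappa\ge2,\qquad v^\kappa\le2^{n/2},\tag{8}$$
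and let $r=r(v)$. Then $r\le\log v\le n/4$. By the maximality of $r$ we have $v<v_{r+1}\le(2n)^{r+1}$, and so
$$r\le\log v\le2r\lambda.\tag{9}$$
Put
$$p=\frac{6\lambda}\kappa,\qquad\theta=\frac{264\lambda^2}\kappa,\qquad B=3(n+1)\,v\,\theta^r.$$
The algorithm counts the free sets on a random set of coordinates. We use it when $\theta\le1$, which implies $p<1$.

---

**Algorithm 1: Deciding $\mathrm{Gap}(v,\kappa)$ by sampling coordinates**

**Input:** An oracle for $f$, and $v,\kappa$ satisfying (8) and $\theta\le1$.

**Output:** "small" or "large".

**Initialize:** Compute a vertex $y$ by Theorem 2.1. Form $T\subseteq N$ by taking each coordinate independently with probability $p$. Start a list containing only $\emptyset$.

**Search:** Take the next unprocessed set $Z$ on the list. Consider each $a=\pm\chi_i$ such that $i\in T$ is not a coordinate of $Z$. If $\Delta(a\mid Z)>y(a)$ and $Z+a$ is not on the list, append it. Repeat.

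**Decide:** As soon as the list has more than $B$ members, answer "large". If all sets are processed before that, answer "small".

---

**Theorem 3.6.** *Assume (8), and let $r=r(v)$. Every algorithm for $\mathrm{Gap}(v,\kappa)$ needs at least*
$$\frac v{12n}\left(\frac1{11\lambda\kappa}\right)^{r}$$
*oracle calls, and there is an algorithm with running time*
$$O\!\left(n^4\,v\left(\frac{264\lambda^2}{\kappa}\right)^{r}\right).$$
*Thus the complexity is $v\kappa^{-r}$ up to a factor $n^{O(1)}(\log n)^{O(r)}$.*

(Proof) For the lower bound, put $m=\lceil\kappa\log v\rceil$ and $h=r+m$. By (8) and (9),
$$h\le2\kappa\log v\le\min\{n,\ 4\kappa r\lambda\}.$$
Moreover $M\ge(m+1)!\ge2^m\ge v^\kappa$, and $\binom hr\le(\mathrm eh/r)^r\le(11\lambda\kappa)^r$. The bound follows from (5) and (6).

For the upper bound, reverse search suffices if $\theta>1$. Suppose $\theta\le1$ and run Algorithm 1. Let $F$ be the number of free sets whose coordinates all lie in $T$. By the definition of a free set, an uninterrupted search lists exactly these sets. So the answer is "large" if and only if $F>B$.

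**Claim 1:** *If $|V|\le v$, then $\Pr[F>B]\le1/3$.*

Let $F_j$ count the sets of size $j$ among those counted by $F$. By Lemmas 3.4 and 3.5, there are at most $v\binom dj$ free sets of size $j$, where $d\le8\log v\le16r\lambda$. For $j\ge r$ this gives
$$\mathbb E F_j\le v\left(\frac{\mathrm e\,dp}{j}\right)^j\le v(44\lambda p)^j=v\theta^j\le v\theta^r.$$

For $j<r$ we use $\mathbb EF_j\le v_jp^j$. By (8), $p\ge12\lambda(\log v)/n\ge r/n$. Hence
$$\frac{v_{j+1}p^{j+1}}{v_jp^j}=\frac{2p(n-j)}{j+1}\ge\frac{pn}r\ge1\qquad(j<r),$$
and therefore $\mathbb EF_j\le v_rp^r\le v\theta^r$. Summing over $j$ gives $\mathbb EF\le B/3$, and Markov's inequality proves Claim 1.

**Claim 2:** *If $|V|\ge v^\kappa$, then $\Pr[F\le B]\le1/3$.*

By Lemma 3.4, some vertex $x$ has $|D(x)|\ge\kappa(\log v)/\lambda$. Let $X$ be the number of coordinates of $D(x)$ that fall in $T$. This is a binomial variable with mean $\mu\ge6\log v\ge12$. Chebyshev's inequality gives
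$$\Pr[X\le\mu/2]\le4/\mu\le1/3.$$
By Lemma 3.5, every subset of $D(x)$ is free, so $F\ge2^X$. If $X>\mu/2$, then $F>v^3\ge3(n+1)v\ge B$. This proves Claim 2.

Finally, store the listed sets in a trie. Each listed set then costs $O(n)$ calls and $O(n^2)$ time. The inequalities in Claim 1 for $j=0$ show that $v\theta^r\ge1$. So the total time is $O(n^2B)=O(n^3v\theta^r)$. □

**Corollary 3.7.** *Fix $\alpha,\delta>0$ with $\alpha+\delta<1$, and let $v=2^{n^\alpha}$ and $\kappa=n^\delta$. As $n\to\infty$, the optimal number of calls and the optimal running time for $\mathrm{Gap}(v,\kappa)$ are both*
$$v^{\,1-\frac\delta{1-\alpha}+o(1)}.$$

(Proof) Condition (8) holds for large $n$, and (9) gives $r=n^{\alpha+o(1)}$. By (5),
$$\log v=r\log(n/r)+O(r+\log n)=(1-\alpha+o(1))\,r\log n.$$
Hence $\kappa^r=v^{\delta/(1-\alpha)+o(1)}$, while $n^{O(1)}(\log n)^{O(r)}=v^{o(1)}$. □

**Example 1:** Suppose we must distinguish at most $v=2^{n^{1/3}}$ vertices from at least $2^{n^{2/3}}$. Here $\alpha=\delta=1/3$. Algorithm 1 takes $v^{1/2+o(1)}$ time, about the square root of the cost of enumeration. No algorithm has a smaller exponent.

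### 3.4. Vertices with small integer coordinates

The vertices of $\mathrm P_*(f_H)$ use many different coordinate values. Restricting them to a small range of integers makes rough estimates easy, but accurate estimates remain hard. The hard functions below adapt the hidden-set functions of Goemans, Harvey, Iwata and Mirrokni [9] and of Svitkina and Fleischer [13].

**Theorem 3.8.** *Let $K\ge1$ be an integer, and consider bisubmodular polyhedra whose vertices all lie in $\{0,\dots,K\}^N$.*

*(i) If $v>1$ and $\kappa>24K\lambda$, then $\mathrm{Gap}(v,\kappa)$ can be solved deterministically with $O(n)$ calls.*

*(ii) Let $K\ge2$, and let $k\ge1$ be an integer with $(K+2)k\le n/2$. Suppose that*
$$v'=\binom{\lfloor n/2\rfloor}{(K+2)k}\quad\text{exceeds}\quad v=\binom n{3k}.$$
*Then distinguishing $|V|=v$ from $|V|\ge v'$ with probability $2/3$ needs at least $\mathrm e^{k/6}/6$ calls, even for base polyhedra.*

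*In particular, there is a constant $c>0$ such that, for base polyhedra with $K=2$, estimating $|V|$ within a factor $2^{cn}$ with probability $2/3$ needs $2^{\Omega(n)}$ calls.*

(Proof) (i) The function $g(Z)=f(Z)-y(Z)$ is bisubmodular and nonnegative. Its maximum is $\max_{x\in V}\|x-y\|_1$, which lies between $d$ and $Kd$. Ward and Živný [14] show that a deterministic greedy algorithm attains at least one third of the maximum of any nonnegative bisubmodular function, with $O(n)$ calls. By Lemma 3.4, the value $\ell$ that it finds satisfies
$$\frac{\log|V|}{3\lambda}\le\ell\le8K\log|V|.$$
Answer "large" exactly when $\ell>8K\log v$.

(ii) Let $H\subseteq N$ be a uniformly random set of size $\lfloor n/2\rfloor$, and put
$$\rho_0(X)=\min\{3Kk,\ K|X|\},$$
$$\rho_H(X)=\min\bigl\{3Kk,\ K|X|-(K-1)\max\{0,|X\cap H|-2k\}\bigr\}.$$
Both are truncations of nondecreasing submodular functions, so both are nondecreasing and submodular. Their marginals lie in $\{0,\dots,K\}$, and both take the value $3Kk$ at $N$.

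The base polyhedron of $\rho_0$ has exactly $v$ vertices. For $\rho_H$, an ordering that starts with $(K+2)k$ elements of $H$ gives them $2k$ marginals equal to $K$, followed by $Kk$ marginals equal to 1. All later marginals vanish. So every subset of $H$ of that size is the support of a vertex, and there are at least $v'$ vertices.

Fix $X\subseteq N$. Choose $X'$ of size $3k$ with $X\subseteq X'$ or $X'\subseteq X$. If $|X'\cap H|\le2k$, then $\rho_H(X)=\rho_0(X)$. This is immediate when $X\subseteq X'$. When $X'\subseteq X$, it follows from $\rho_H(X')=3Kk$ and monotonicity.

Hoeffding's inequality for sampling without replacement [10] gives $\Pr[|X'\cap H|>2k]\le\mathrm e^{-k/6}$. By (4), each call depends on only two values of $\rho$ besides $\rho(N)$. As in Proposition 3.1(c), a correct algorithm with $q$ calls must satisfy $2q\,\mathrm e^{-k/6}\ge1/3$.

For the last assertion, take $K=2$ and $k=\lfloor n/10^5\rfloor$. Then $v\le(n/k)^{3k}$ and $v'\ge(n/(12k))^{4k}$, so $v'/v\ge4^k$. An estimate within a factor smaller than $2^k$ distinguishes the two cases. □

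Now take $K=\lfloor n^\delta\rfloor$ and $k=\lfloor n^\alpha\rfloor$, with fixed $\alpha,\delta>0$ and $\alpha+\delta<1$. Then $\log v'/\log v=\Omega(K)$ in part (ii). For such $K$, the threshold on $\kappa$ in part (i) is therefore within a factor $O(\log n)$ of the best that polynomially many calls can achieve for all $v$.

## 4. Concluding remarks

In the range $n^{\omega(1)}\le v\le3^n$, the enumeration algorithm of [12] has the optimal exponent even for approximating $\log|V|$ within a constant ratio, and for sampling one vertex (Theorem 3.2). For ratios $n^\delta$, Algorithm 1 does better, and its exponent is optimal in the range of Corollary 3.7.

Our results leave three questions open.

- The bounds of Theorem 3.6 differ by a factor $n^{O(1)}(\log n)^{O(r)}$. This gap affects the exponent when $\log v$ is within a polylogarithmic factor of $n$, so the full tradeoff in that range is undetermined.
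- We do not know whether a deterministic algorithm can attain the exponent of Corollary 3.7.
- Theorem 3.8(ii) needs $K\ge2$. It does not decide whether the approximation scheme of [1] extends from matroid base polytopes to all bisubmodular polyhedra with $0/1$ vertices.

## Appendix A. The proof of Lemma 3.4

We first prove $|V|\le(2n+1)^d$, which is the lower bound on $d$.

For each vertex $x$, choose an ordering that generates it, and delete the signed elements on whose coordinates $x$ agrees with $y$. The remaining sequence has length at most $d$, and there are at most $(2n+1)^d$ such sequences. So it suffices to prove the following.

**Claim I:** *The remaining sequence determines $x$.*

Suppose $x$ and $x'$ both give the sequence $a_1,\dots,a_j$. Then $x'-x$ vanishes on all coordinates outside this sequence. Let $Z$ be the initial segment of the ordering for $x$ that ends at $a_t$. Since $x(Z)=f(Z)\ge x'(Z)$,
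$$(x'-x)(a_1+\dots+a_t)=(x'-x)(Z)\le0.$$
Exchanging $x$ and $x'$ gives the opposite inequality. All these partial sums therefore vanish, and $x=x'$. This proves Claim I.

For the upper bound on $d$, we first treat two vertices with a common orthant.

**Claim II:** *If vertices $z,z'$ are generated by orderings of the same orthant $S$ and differ in $t$ coordinates, then $|V|\ge2^{t/2}$.*

After exchanging $z$ and $z'$ if necessary, the set $I=\{a\in S:z(a)>z'(a)\}$ has at least $t/2$ elements. For $J\subseteq I$, apply Lemma 3.3 to $z$, $z'$ and the signed set $J\cup\{-a:a\in I\setminus J\}$. Extend the resulting ordering to an ordering of an orthant. The generated vertex $u_J$ satisfies
$$u_J(a)\ge z(a)\quad(a\in J),\qquad u_J(a)\le z'(a)<z(a)\quad(a\in I\setminus J).$$
Different sets $J$ thus give different vertices. This proves Claim II.

Now choose a vertex $x$ with $|D(x)|=d$, and write $D=D(x)$. For $J\subseteq D$, let $S_J$ be the orthant consisting of $J$, the negatives of the elements of $D\setminus J$, and $\chi_i$ for every coordinate $i$ not used by $D$.

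Apply the last assertion of Lemma 3.3 to $x$ and $J$, and extend the ordering to $S_J$. This generates a vertex $z_J$ with
$$z_J(a)\ge x(a)\qquad(a\in J).\tag{A.1}$$
Apply it again to $y$ and $\{-a:a\in D\setminus J\}$, and extend that ordering to $S_J$. This generates a vertex $z'_J$ with
$$z'_J(a)\le y(a)<x(a)\qquad(a\in D\setminus J).\tag{A.2}$$

If $z_J$ and $z'_J$ differ in at least $d/4$ coordinates for some $J$, then Claim II gives $|V|\ge2^{d/8}$.

Otherwise they differ in fewer than $d/4$ coordinates for every $J$. Consider
$$J^+=\{a\in D:z_J(a)\ge x(a)\},$$
which depends only on the vertex $z_J$. By (A.1), $J\subseteq J^+$. By (A.2), the vertices $z_J$ and $z'_J$ differ at every element of $J^+\setminus J$. So $J$ is obtained from $J^+$ by deleting fewer than $d/4$ elements. A given vertex therefore equals $z_J$ for at most
$$\sum_{j\le d/4}\binom dj\le2^{7d/8}$$
sets $J$, since the binary entropy of $1/4$ is less than $7/8$. There are $2^d$ sets $J$, so again $|V|\ge2^{d/8}$.

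In both cases $d\le8\log|V|$. □
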